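# The Smallest Neighbor Disks for Heterogeneous Multi-Robot Systems with Short-Sighted Agile Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety barrier certificates leave a robot alone until another robot enters its neighbor disk. This paper determines how small these disks can be for planar double integrators with Euclidean speed and acceleration limits. Safety is required for every team size and every nominal input. We consider rules that assign a radius to each robot type and let it tend to the safety distance $D_s$ as the acceleration limit grows. If $\bar\beta$ bounds all speeds, the smallest such rule gives a robot with limits $\alpha,\beta$ the radius $D_s+\beta^2/(2\alpha)+\beta\bar\beta/\alpha$. This is the known passive-safety distance, and decentralized braking attains it. We prove that below it every causal safety filter fails, even a centralized one that knows all states and parameters. The counterexample has two cumbersome robots and many very agile ones. It also shows that, for large barrier gains, there are teams that no filter can keep safe with the radii of Wang, Ames and Egerstedt.

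## I. INTRODUCTION

A safety filter passes a robot's nominal input through while the robot is alone, and may override it once a neighbor appears. The radius of the neighbor disk thus fixes both how far the robot must sense and how early its task can be disturbed. Extending [2], Wang, Ames and Egerstedt [1] gave each member of a heterogeneous team its own radius, large for cumbersome robots and small for agile ones. Their safety proof considers one pair at a time and presupposes that all barrier constraints can be met.

Later work secured feasibility through braking maneuvers [3], treated robots with different kinematics [4], and bounded the detection range that a given barrier needs [5]. The closest negative result is due to Wu et al. [6, Prop. 7]. Using collinear chains, they showed that the pairwise safe set contains states from which a collision is unavoidable. A more cautious filter might never enter those states, so this result leaves open which radii admit a safe filter.

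We answer that question with the threshold
$$R^*(\alpha,\beta)=D_s+\frac{\beta^2}{2\alpha}+\frac{\beta\bar\beta}{\alpha}. \tag{1}$$
At this range a robot can stop before anything with speed at most $\bar\beta$ reaches it. Its sufficiency is the passive-safety argument of [7], [8], which we restate as a barrier certificate.

The contribution is the converse. Passive safety is designed for hostile obstacles, so one might expect much smaller disks to suffice among teammates that cooperate and can swerve. We show that they do not, if the team may contain enough robots that are sufficiently agile and whose own disks are sufficiently small. Starting from rest, nominal inputs can arrange these robots into a taut chain between two cumbersome robots that have not yet stopped. This can be done against every causal filter, whatever it knows about the team. The result is a worst-case statement, and we do not optimize the team size or the agility it requires.

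Section II recalls neighbor disks and passive safety. Section III formulates the problem and proves sufficiency, and Section IV proves the lower bound. Section V compares (1) with other radii, and Section VI concludes.

## II. BACKGROUND: BARRIER FUNCTIONS AND NEIGHBOR DISKS

A zeroing control barrier function $h$ keeps the set $\{h\ge0\}$ invariant through an input constraint such as $\dot h\ge-\gamma h^3$ [9]. In [1], robot $i$ enforces its share of such a constraint for every robot within the distance
$$D^i_{\mathcal N}=D_s+\frac{\Big(\sqrt[3]{2(\alpha_i+\alpha_{\min})/\gamma_i}+\beta_i+\beta_{\max}\Big)^2}{2(\alpha_i+\alpha_{\min})}. \tag{2}$$
Here $\alpha_{\min}$ and $\beta_{\max}$ are the smallest acceleration limit and the largest speed limit among the other robots, and the gain $\gamma_i>0$ is free. Note that $D^i_{\mathcal N}\to D_s$ as $\alpha_i\to\infty$.

A robot is *passively safe* if it is at rest whenever it is in a collision [7], [8]. Braking from speed $v$ takes time $v/\alpha$ and distance $v^2/(2\alpha)$, during which an obstacle covers at most $\bar\beta v/\alpha$. This gives (1). As observed in [7], no collision occurs if all robots are passively safe.

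## III. SAFETY AT THE THRESHOLD

### A. Problem Formulation

A team consists of finitely many robots with dynamics
$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|u_i\|\le\alpha_i,\qquad \|v_i\|\le\beta_i\le\bar\beta, \tag{3}$$
where $p_i\in\mathbb R^2$. All norms are Euclidean, which is the case $p=2$ of the model in [1]. A motion satisfying (3) is *admissible*. Write $\Delta p_{ij}=p_i-p_j$ and $\Delta v_{ij}=v_i-v_j$. A *collision* occurs when $\|\Delta p_{ij}\|<D_s$ for some $i\ne j$. Robot $i$ has a radius $R_i\ge D_s$ and the neighbor set
$$\mathcal N_i=\{j\ne i:\|\Delta p_{ij}\|\le R_i\}.$$

*Definition 1*: A *task* consists of an initial state, in which all robots are at rest and all neighbor sets are empty, and measurable nominal inputs $\hat u_i$ that would produce an admissible motion.

*Definition 2*: A *filter* assigns to each task an admissible motion from its initial state, subject to two conditions.

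- **(F1)** Tasks that agree up to time $t$ yield motions that agree up to time $t$.
- **(F2)** Robot $i$ applies $\hat u_i$ until the first time that $\mathcal N_i$ is nonempty.

The filter is *safe* if no task leads to a collision.

A filter may be centralized, have memory, and know every state and parameter. After a robot's first encounter, it may control that robot forever.

*Definition 3*: A *radius rule* is a function $R(\alpha,\beta)\ge D_s$, defined for $\alpha>0$ and $0<\beta\le\bar\beta$. It is *safe* if every team with radii $R_i=R(\alpha_i,\beta_i)$ has a safe filter. It is *short-sighted* if $R(\alpha,\bar\beta)\to D_s$ as $\alpha\to\infty$.

### B. A Decentralized Certificate

Define
$$h_{ij}=\|\Delta p_{ij}\|-D_s-\frac{\|v_i\|^2+2\bar\beta\|v_i\|}{2\alpha_i}.$$
When $v_i\ne0$, robot $i$ imposes $\dot h_{ij}\ge-\gamma_i\max\{h_{ij},0\}^3$ for each $j\in\mathcal N_i$. This is the linear constraint
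$$\frac{\|v_i\|+\bar\beta}{\alpha_i}\,\frac{v_i^Tu_i}{\|v_i\|}\le\frac{\Delta p_{ij}^T\Delta v_{ij}}{\|\Delta p_{ij}\|}+\gamma_i\max\{h_{ij},0\}^3. \tag{4}$$
It involves neither the input nor the acceleration limit of robot $j$. As in [1], a robot can choose the allowed input closest to $\hat u_i$. A simpler choice is the *stopping filter*, in which each robot brakes fully at its first encounter and then stays at rest.

**Theorem 3.1:** *Let $R_i\ge R^*(\alpha_i,\beta_i)$ for all $i$. Full braking always satisfies (4). Every admissible motion that starts with all $h_{ij}\ge0$ and satisfies (4) almost everywhere is collision-free. In particular, the stopping filter is safe.*

*Proof:* For $u_i=-\alpha_iv_i/\|v_i\|$, the left side of (4) equals $-\|v_i\|-\bar\beta$, which is a lower bound for the right side.

Fix a pair, and consider the absolutely continuous function $h=\min\{h_{ij},h_{ji}\}$ while the two positions are distinct. We claim that $\dot h\ge0$ at almost every time with $h<0$. If both robots are at rest, then $\dot h=0$ almost everywhere. Otherwise the minimum is attained by a moving robot, say $i$. Then $h_{ij}<0$ implies $j\in\mathcal N_i$, and (4) gives $\dot h=\dot h_{ij}\ge0$. So $h$ never becomes negative, and $\|\Delta p_{ij}\|\ge D_s$.

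The stopping filter switches finitely often, satisfies (F1), (F2) and (4), and starts with all $h_{ij}>0$. ∎

## IV. UNAVOIDABLE COLLISIONS BELOW THE THRESHOLD

In this section the robots are numbered $0,\dots,n$. Robots $0$ and $n$ are cumbersome, with limits $\alpha,\beta$, and the others are agile. Let $e=(1,0)^T$.

### A. Chains That Cannot Yield

Points $q_0,\dots,q_n$ form a *taut chain* with spacing $\rho$ if $q_i-q_{i-1}=\rho e_i$ for unit vectors $e_i$ with $e_1=e_n=e$. Its *turning* is $\Theta=\sum_i\angle(e_i,e_{i+1})$, a sum of unsigned angles.

Straight chains were used in [6]. A bent chain can give way when its ends are pushed together, but only as fast as its turning permits.

**Lemma 4.1:** *Given $n$ and $\eta>0$, there is $\epsilon\in(0,D_s/4]$, independent of the agile robots' acceleration limits, with the following property. Suppose that at some time $\|p_i-q_i\|\le\epsilon$ for all $i$, where the $q_i$ form a taut chain with spacing $\rho=D_s+4\epsilon$, and that*
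$$\arcsin\frac{e^Tv_0}{\bar\beta}-\arcsin\frac{e^Tv_n}{\bar\beta}\ge\Theta+\eta. \tag{5}$$
*Then every admissible continuation has a collision.*

*Proof:* Suppose there is no collision a time $\delta$ later. Let $\bar v_i$ be the average velocity of robot $i$ over this interval, so that $\|\bar v_i\|\le\bar\beta$. From $\|\rho e_i+x\|\le\rho+e_i^Tx+\|x\|^2/(2\rho)$ we get
$$D_s\le\rho+\delta\,e_i^T(\bar v_i-\bar v_{i-1})+2\bar\beta^2\delta^2/\rho+2\epsilon.$$
Hence $e_i^T\bar v_i\ge e_i^T\bar v_{i-1}-\xi$, where $\xi=2\bar\beta^2\delta/D_s+6\epsilon/\delta$.

For a unit vector $f$, put $\phi(v,f)=\arcsin(f^Tv/\bar\beta)$. Let $\sigma$ be the modulus of continuity of $s\mapsto\arcsin(s/\bar\beta)$. For $0\le c\le1$, the function $\theta\mapsto\arcsin(c\cos\theta)$ is 1-Lipschitz, because $c^2\sin^2\theta\le1-c^2\cos^2\theta$. Therefore
$$\phi(\bar v_i,e_i)\ge\phi(\bar v_{i-1},e_i)-\sigma(\xi),\qquad
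\phi(\bar v_i,e_{i+1})\ge\phi(\bar v_i,e_i)-\angle(e_i,e_{i+1}).$$
Summing along the chain gives $\phi(\bar v_0,e)-\phi(\bar v_n,e)\le\Theta+n\sigma(\xi)$. Since $\bar v_0$ and $\bar v_n$ are within $\alpha\delta$ of $v_0$ and $v_n$, inequality (5) implies
$$\eta\le n\sigma(\xi)+2\sigma(\alpha\delta).$$
This is false if first $\delta$ and then $\epsilon$ are chosen small enough. ∎

### B. Forming the Chain

The ends of the chain will pursue the cumbersome robots and reach them before they can stop. The difficulty is that a filter may deliberately brake less than it could. The two robots then come too close together for the chain to straighten.

We take up the surplus length in folds. An extra speed $\mu$, acquired with time $s$ remaining, creates a surplus $\mu s$. The fold that absorbs this surplus will be able to yield at speed $\mu$ and no faster, up to small errors, so the filter gains nothing.

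We first plan the agile robots' paths using only their speed limit.

**Lemma 4.2:** *Let $D_s\le R<R^*(\alpha,\beta)$. There are $n$ and $\eta>0$ such that, for each $\rho\in[D_s,2D_s]$, the following holds for some $x_0>0$. To every admissible motion of robots $0$ and $n$ with*
$$p_0(0)=-x_0e=-p_n(0),\qquad v_0(0)=\beta e=-v_n(0), \tag{6}$$
*one can assign curves $q_1,\dots,q_{n-1}$ and a time $t_*$ such that, with $q_0=p_0$ and $q_n=p_n$:*

- *(a) each $q_i$ is $\bar\beta$-Lipschitz, and $q_i(t)$ depends only on the given motion on $[0,t]$;*
- *(b) $|e^Tq_i(0)|<x_0-R$ for $0<i<n$;*
- *(c) $\|q_i-q_j\|\ge\rho$ on $[0,t_*]$ for all $i\ne j$;*
- *(d) at time $t_*$ the points form a taut chain with spacing $\rho$, and (5) holds.*

*Proof:* **1) Constants.** The function $g(T)=D_s+(\beta+\bar\beta)T-\alpha T^2/2$ equals $R^*$ at $T=\beta/\alpha$. Fix $T\in(0,\beta/\alpha)$ with $g(T)>R$, and set
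$$w=\beta-\alpha T,\qquad T_1=T+w/(2\alpha).$$
Choose $\kappa>0$, and then $\mu>0$ and $T_0\in(0,T)$, so that
$$\kappa<g(T)-R,\quad 16\alpha\kappa<w^2,\quad \mu\le w/8,\quad \mu T+\bar\beta(T-T_0)\le\kappa/2. \tag{7}$$
Put $b=\bar\beta-\mu$ and $K=\lfloor\alpha T/\mu\rfloor$. Then $(K+1)\mu\le\alpha T+\mu<b$, so the numbers
$$b_k=\sqrt{b^2-k^2\mu^2},\qquad 1\le k\le K,$$
are positive. Let $m$ be a large even integer, and set
$$L=m\rho,\quad H=m^2,\quad S=K(H+1)L,\quad x_0=S+L+3\kappa+\rho+\beta T-\alpha T^2/2.$$
All $O(\cdot)$ terms refer to $m\to\infty$ and are uniform in $\rho$ and in the given motion.

We describe a polygonal line of *nodes* joined by *rods*, and place the robots on it in Step 5. Its central node starts at the origin. We treat the left half. The right half is built in the same way from the motion of robot $n$, with left and right exchanged.

Define the *excess speed*
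$$\omega(t)=e^Tv_0(t)-(\beta-\alpha t).$$
By (3), it is nondecreasing and satisfies $0\le\omega(t)\le\alpha t$. In particular, $e^Tv_0\ge w/2$ on $[0,T_1]$.

**2) The end node.** This node aims at the predicted position of robot $0$, as in Pontryagin's method for linear pursuit games [10]. With $x^+=\max\{x,0\}$, let
$$P(t)=p_0(t)+(T-t)^+v_0(t)+(\rho+\psi(t))e,\qquad
\psi(t)=\int_{\min\{t,T_0\}}^{T_0}\big(b-\alpha(T-s)\big)\,ds.$$
On $[0,T]$ we have $\dot P=(T-t)u_0+\dot\psi e$, so $\|\dot P\|\le b$. After $T$ we have $P=p_0+\rho e$. Moreover,
$$e^T(P-p_0)\ge\rho\ \text{ on }[0,T_1],\qquad e^T\big(P(0)-p_0(0)\big)\ge g(T)-\kappa/2>R, \tag{8}$$
and the choice of $x_0$ gives
$$e^TP(T)=-S-L-3\kappa+\int_0^T\omega\,dt. \tag{9}$$

**3) The folds.** The other nodes start at the abscissae $0,-L,\dots,-S$. Group their rods into blocks $k=1,\dots,K$ of $H+1$ rods each, counted from the origin. Nodes at the ends of blocks have ordinate zero. Unless block $k$ is folded, its $j$-th interior node has ordinate
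$$(-1)^jb_k(T_0-t),\qquad 1\le j\le H,\quad 0\le t\le T_0.$$
An unfolded block is therefore straight at time $T_0$.

Block $k$ is folded if $\omega$ first reaches $k\mu$ at a time $t_k<T_0$. Put $s_k=T_0-t_k$ and $y=2b_ks_k$. For $0\le r\le H$, consider the shape in which the first $r$ interior nodes have ordinates $(-1)^jy$, the others have ordinate zero, and every rod has length exactly $L$. Let $E(r)$ be its loss of width relative to the straight shape. Then $E(0)=0$, and for $r\ge1$,
$$E(r)=(r-1)L(1-\cos\theta)+2L(1-\cos\theta'),\qquad \sin\theta=\frac{2y}L,\quad \sin\theta'=\frac yL.$$
We will use
$$L(1-\cos\theta)=2y\tan(\theta/2)\ge y\theta\ge2y^2/L. \tag{10}$$

Take the largest $r\le H$ with $E(r)\le\mu s_k$, and write $E_k=E(r)$. Then
$$0\le\mu s_k-E_k\le O(1/m). \tag{11}$$
For $r<H$, this holds because the increments of $E$ are $O(1/m)$. For $r=H$, (10) gives $8(H-1)b_k^2s_k^2/L\le\mu s_k$, so $s_k$ itself is $O(1/m)$.

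At time $t_k$, the first $r$ interior nodes reverse their vertical velocities. They reach the ordinates $(-1)^jy$ at time $T_0$. Also, each node in block $k$ or in a later block must shift toward the origin by the width lost by those rods of block $k$ that lie between it and the central node. It does so at constant horizontal velocity on $[t_k,T_0]$, and this velocity is at most $E_k/s_k\le\mu$. Shifts caused by different blocks are added.

A node of block $k$ thus has horizontal speed at most $k\mu$ and vertical speed at most $b_k$, so its speed is at most $b$. At time $T_0$, every rod in every block has length exactly $L$. These nodes then rest until time $T$.

**4) Closing the chain.** One more rod, the *buffer*, joins $P$ to the outermost of the nodes in Step 3. Summing over the folded blocks,
$$\sum_k\mu s_k=\int_0^{T_0}\mu\lfloor\omega/\mu\rfloor\,dt.$$
By (7) and (11), it follows that $0\le\int_0^T\omega\,dt-\sum_kE_k\le\kappa$ for large $m$. At time $T$ the buffer's inner end has abscissa $-S+\sum_kE_k$. By (9), the buffer's width then lies in $[L+2\kappa,L+3\kappa]$. Since $P$ moves at most $\kappa/2$ during $[T_0,T]$, the buffer is longer than $L$ throughout that interval.

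After $T$, the blocks of both halves and the central node stay at rest until one of the two buffers has length $L$. They then translate rigidly with the cumbersome robot on that side, which preserves the length of that buffer. Let $t_*$ be the first time after $T$ at which both buffers have length $L$. All nodes stop at $t_*$.

Orient the rods from left to right. Up to time $T_1$, every rod vector satisfies
$$W=Le+O(1), \tag{12}$$
because this holds initially and node speeds are at most $\bar\beta$. For large $m$, a buffer of length at least $L$ therefore has width at least $L-\kappa$.

The sum of the two buffer widths is at most $2L+6\kappa$ at time $T$. It decreases at rate at least $w$ until $\min\{t_*,T_1\}$. Since $w(T_1-T)>8\kappa$ by (7), we conclude that $t_*\le T_1$.

**5) Placing the robots.** Let $\zeta(t)=\frac\mu4\min\{T-T_0,(T-t)^+\}$. On the rod from $z$ to $z+W$, place the points
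$$z+\frac jmW+(j\bmod2)\,\frac{\zeta}{L}W^\perp,\qquad j=0,\dots,m,$$
where $W^\perp$ is $W$ rotated by a right angle. Adjacent rods share an endpoint. In order along the line, these points are $q_1,\dots,q_{n-1}$. Their number does not depend on $\rho$.

By (12), their speed on $[0,T]$ is at most $b+\mu/4+O(1/m)\le\bar\beta$. After $T$ it is at most $\beta$. Every choice made above uses only the past, so (a) holds.

Consecutive points on a rod are at distance
$$\frac{\|W\|}{L}\sqrt{\rho^2+\zeta^2}.$$
On $[0,T_0]$ this is at least $\rho$ for large $m$, because $\zeta$ is a fixed positive constant and $\|W\|/L=1+O(1/m)$. On $[T_0,t_*]$ it is at least $\rho$ because $\|W\|\ge L$.

The abscissae of consecutive points increase by $\rho+O(1/m)\ge\rho/2$, so nonconsecutive points are also at least $\rho$ apart. Together with (8), this proves (b) and (c). At $t_*$ we have $\zeta=0$ and $\|W\|=L$ for all rods, so the chain is taut.

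**6) The turning.** The turning is at most twice the sum of the unsigned angles between the rods and $e$. A buffer contributes $O(1/m)$ to this bound. By (10), a folded block contributes at most
$$\frac{2E_k}{y}+4\theta'\le\frac{\mu}{b_k}+O(1/m).$$
The folded blocks on the left are $1,\dots,k_0$ for some $k_0\ge0$, and
$$\sum_{k=1}^{k_0}\frac\mu{b_k}\le\int_0^{(k_0+1)\mu}\frac{ds}{\sqrt{b^2-s^2}}=\arcsin\frac{(k_0+1)\mu}{b}\le\arcsin\frac{(k_0+2)\mu}{\bar\beta}.$$
On the other hand,
$$e^Tv_0(t_*)\ge w/2+\omega(t_*)\ge(k_0+4)\mu.$$
Since $\arcsin$ has slope at least one, $\arcsin(e^Tv_0(t_*)/\bar\beta)$ exceeds the contribution of the left half by at least $2\mu/\bar\beta-O(1/m)$. The same holds on the right with $-e^Tv_n$. For large $m$ this gives (5) with $\eta=\mu/\bar\beta$, which proves (d). ∎

### C. The Lower Bound

It remains to turn the plan into nominal inputs that the filter must pass through.

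**Theorem 4.3:** *Let $\alpha>0$, $0<\beta\le\bar\beta$ and $D_s\le R<R^*(\alpha,\beta)$. There are $N$, $\alpha_*$ and $\epsilon>0$ such that no filter is safe for a team consisting of*

- *two robots with limits $\alpha,\beta$ and radius $R$, and*
- *$N-2$ robots with speed limit $\bar\beta$, acceleration limits at least $\alpha_*$, and radii at most $D_s+\epsilon$.*

*Proof:* Take $n$ and $\eta$ from Lemma 4.2, and then $\epsilon$ from Lemma 4.1. Set
$$N=n+1,\qquad \rho=D_s+4\epsilon,\qquad \tau=\epsilon/(2\bar\beta),\qquad \alpha_*=2\bar\beta/\tau.$$
Fix a filter, and shift the clock so that tasks start at time $-\beta/\alpha$.

The agile robots start at $q_i(0)$, which by (a) does not depend on the later motion. Their nominal inputs are zero until time $0$. The cumbersome robots receive $\pm\alpha e$ until time $0$ and zero afterward, and are placed so that these inputs produce (6). By (b), all neighbor sets stay empty through time $0$. Hence (F2) implies that (6) holds.

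For $0<i<n$, extend $q_i$ to negative times by its value at $0$, and define
$$\tilde q_i(t)=\frac1\tau\int_{t-2\tau}^{t-\tau}q_i(s)\,ds,\qquad \hat u_i=\ddot{\tilde q}_i.$$
Since $q_i$ is $\bar\beta$-Lipschitz,
$$\|\dot{\tilde q}_i\|\le\bar\beta,\qquad \|\hat u_i\|\le\alpha_*,\qquad \|\tilde q_i-q_i\|\le\epsilon.$$
This definition is not circular. By (F1), the nominal inputs up to time $j\tau$ determine the motion up to time $j\tau$. By (a), that motion determines the nominal inputs up to time $(j+1)\tau$. Induction on $j$ yields a single task.

Until some agile robot has a neighbor, (F2) keeps every agile robot on its curve $\tilde q_i$. If the first such encounter occurred by time $t_*$, then (c) would make all distances at that moment at least $\rho-2\epsilon=D_s+2\epsilon$. This exceeds every agile robot's radius, a contradiction.

Thus $\|p_i(t_*)-q_i(t_*)\|\le\epsilon$ for all $i$. By (d) and Lemma 4.1, a collision follows. ∎

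**Corollary 4.4:** *A short-sighted radius rule is safe if and only if $R(\alpha,\beta)\ge R^*(\alpha,\beta)$ for all $\alpha,\beta$. Hence $R^*$ is the pointwise smallest rule that is both safe and short-sighted.*

*Proof:* Theorem 3.1 gives sufficiency. If $R(\alpha,\beta)<R^*(\alpha,\beta)$, apply Theorem 4.3. Short-sightedness provides $\alpha'\ge\alpha_*$ with $R(\alpha',\bar\beta)\le D_s+\epsilon$, and hence a team with no safe filter. Finally, $R^*$ is short-sighted by (1). ∎

## V. COMPARISON WITH OTHER RADII

The radii (2) can be larger than necessary. If $\alpha_{\min}\le\alpha_i$ and $\beta_{\max}=\bar\beta$, then
$$D^i_{\mathcal N}-D_s\ge\frac{(\beta_i+\bar\beta)^2}{4\alpha_i}\ge\frac{\bar\beta}{4\beta_i}\big(R^*(\alpha_i,\beta_i)-D_s\big).$$
The factor is unbounded for slow robots in fast teams. The radii (2) can also be too small.

**Corollary 5.1:** *Let all robots have speed limit $\beta$ and a common gain $\gamma\ge45\alpha/\beta^3$. There is a team with smallest acceleration limit $\alpha$ for which no filter with the radii (2) is safe.*

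*Proof:* Take $\bar\beta=\beta$ and two robots with acceleration limit $\alpha$. If all other robots are more agile, (2) gives these two
$$D^i_{\mathcal N}-D_s\le\frac{(2+\sqrt[3]{4/45})^2\beta^2}{4\alpha}<\frac{3\beta^2}{2\alpha}=R^*(\alpha,\beta)-D_s.$$
Their radius does not depend on the number or agility of the others. The other robots' radii tend to $D_s$ as their acceleration limits grow, so Theorem 4.3 applies. ∎

This is consistent with the neighbor theorem of [1], which assumes that the barrier constraints are satisfied. The corollary shows that, for these gains, no fallback within the limits (3) can make that theorem unconditional.

The lower bound needs both a team of more than two robots and small disks for the agile ones.

**Lemma 5.2:** *(i) Every team has a safe filter with the common radius $D_s+\max_i\beta_i^2/\alpha_i$. (ii) Every two-robot team has a safe filter with radii $R_i=D_s+2\beta_i^2/\alpha_i$.*

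*Proof:* (i) Use the stopping filter. When a pair first reaches the common radius, both robots are braking or at rest. Robot $i$ travels at most $\beta_i^2/(2\alpha_i)$ farther.

(ii) At its first encounter, robot $i$ records the unit vector $f$ pointing away from the other robot. It moves its velocity along a straight segment to $\beta_if$ at full acceleration, and then holds it. Let $i$ have the larger speed limit. At time $t$ after its encounter, the separation along $f$ decreases at rate at most $\beta_i-f^Tv_i\le(2\beta_i-\alpha_it)^+$. The total decrease is at most $2\beta_i^2/\alpha_i$. ∎

For example, suppose all robots share one speed limit. A clearance of two braking distances suffices among identical robots. Once arbitrarily many agile, short-sighted teammates are allowed, a cumbersome robot needs exactly three.

## VI. CONCLUSION AND FUTURE WORK

For the planar model (3), the passive-safety distance is the smallest short-sighted radius rule that protects every team against every nominal input. Decentralized braking attains it without any knowledge of the neighbors' acceleration limits. Parameter estimation, communication and centralized control cannot reduce it.

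The construction uses large teams, coordinated nominal inputs, and agile robots whose disks barely exceed $D_s$. The optimal radius for a fixed team size remains open, as does the optimal rule when every disk has a fixed additional margin. The results concern safety only, and say nothing about deadlock or task completion.
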